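# Uncomputability of the Expected Capacity and of Two-Level Outage Capacities of MISO Slow Fading Channels with a Fixed, Large Number of Antennas

Claude

*Autonomous unpublished manuscript*

***Abstract***—We consider point-to-point slow fading channels with additive white Gaussian noise, a power constraint, and state information at the receiver. Their outage capacity is described by a log-det formula. We show that this formula has no computable counterpart once the amount of decoded information may vary with the state. There are absolute constants $N_0,S_0<10^6$ with the following property. For channels with $N_0$ transmit antennas, one receive antenna and at most $S_0$ states, specified by rational numbers, no algorithm approximates the expected capacity to a prescribed accuracy. The same holds for the capacity region with two distinct outage levels. It also holds for the corresponding common randomness region of any finite source with rational probabilities, if the sender may randomize. The proof combines MIP\* = RE with two new results: a dimension-free stability theorem for scalar Gaussian channels, and a reduction of nonlocal games to a fixed number of linear relations among reflections.

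***Index Terms***—Slow fading, expected capacity, broadcast approach, outage capacity, common randomness, computability

## I. Introduction

Ahlswede and Csiszár [1] determined how much common randomness (CR) two terminals can extract from a correlated source with one-way communication. Ezzine, Wiese, Deppe and Boche [2] studied this task, together with message transmission, over multiple-antenna slow fading channels with arbitrary state distribution. They enclosed the $\eta$-outage transmission and CR capacities between bounds that agree for all but countably many $\eta$. For finitely many states and unit noise variance, their compound channel theorem gives

$$C_\eta=\max_{\mathcal S:\ \mathbb P[\mathbf G\in\mathcal S]\ge1-\eta}\ \ \max_{\mathbf Q\succeq0,\ \operatorname{tr}\mathbf Q\le P}\ \ \min_{\mathbf g\in\mathcal S}\ \log\det(\mathbf I+\mathbf g\mathbf Q\mathbf g^H).\tag{1}$$

With one outage level, the receiver obtains everything or nothing. Cover [3] proposed to let better states decode more. Shamai and Steiner [4] developed this broadcast approach for slow fading, and Effros, Goldsmith and Liang [5] formalized the largest average decoded rate as the *expected capacity*. For one transmit antenna the states are degraded, and Gaussian superposition is optimal. For several transmit antennas the problem has remained open; see the survey [6]. Gaussian formulas are known in neighboring cases: private messages [7], two receivers with a common message [8], and degraded families of receivers [9]. One might therefore expect an extension of (1) with one covariance matrix per layer.

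Our first contribution is to show that no computable extension exists. The expected capacity cannot be approximated to a prescribed accuracy by any algorithm. This is already true for multiple-input single-output (MISO) channels in which the numbers of transmit antennas and of states are bounded by a large absolute constant. A second outage level has the same effect, both for message transmission and for CR generation with a randomizing sender. The channel has two terminals, no memory, no feedback and no eavesdropper, and in each state the receiver sees a scalar Gaussian channel.

Our second contribution consists of the two tools behind this result. The first concerns nearly white random vectors $A$ and $B$. If noisy observations of $A+B$ and $A-B$ carry almost the least possible total information, then $B$ is close to a reflection of $A$, after conditioning on a small amount of information. This forces every near-optimal code, Gaussian or not, to contain an approximate solution of a system of matrix equations. The second tool shows that a system of *fixed size* can encode the games of the MIP\* = RE theorem [10] with a computable gap.

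Uncomputability of capacity is known for channels with memory [11] and for Gaussian channels specified by a computable noise spectrum [12]. It was recently proved for memoryless Gaussian networks in [13], which also reviews such results for discrete relay and interference channels. A relative of MIP\* = RE was used for quantum capacity in [14]. These results do not cover the channel considered here. Fu, Miller and Slofstra [15] proved that *exact* membership in a fixed-size set of quantum correlations is undecidable, whereas we need a gap. Our stability theorem rests on the derivative formulas of [16], [17]. Posterior covariances were used earlier to prove stability of a Gaussian inequality by Eldan, Lehec and Shenfeld [18].

*Paper Outline:* Section II contains the model and the results. Section III treats the expected capacity, and Section IV the two outage problems. Sections V and VI prove the two auxiliary theorems. Section VII concludes.

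*Notation:* Logarithms are natural. For $a\in\mathbb R^d$, we write $|a|^2=d^{-1}\sum_ia_i^2$. On real $d\times d$ matrices, $\tau=d^{-1}\operatorname{tr}$, $\|Y\|_r=\tau((Y^TY)^{r/2})^{1/r}$, and $\|Y\|$ is the operator norm. A *projection* is symmetric and idempotent. A *reflection* is symmetric and orthogonal. When signals have dimension $d$, we normalize mutual information and entropy as $\mathsf I=\frac2dI$ and $\mathsf H=\frac2dH$. Finally, $\operatorname{mmse}(A|U)=\mathbb E|A-\mathbb E[A|U]|^2$.

## II. System Model, Definitions and Results

### A. System Model

As in [2], Terminal A is connected to Terminal B by the channel

$$\boldsymbol z_i=\mathbf G\boldsymbol t_i+\boldsymbol\xi_i,\quad i=1,\dots,n,\qquad \frac1n\sum_{i=1}^n\boldsymbol t_i^H\boldsymbol t_i\le P .$$

The gain $\mathbf G\in\mathbb C^{N_R\times N_T}$ is drawn once and revealed only to Terminal B. The noise is i.i.d. $\mathcal N_{\mathbb C}(0,\mathbf I)$ and independent of everything else. Throughout, $\mathbf G$ takes finitely many values, called states. A *rational instance* is a channel for which $P$, the entries of the states, and their probabilities are rational numbers.

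**Definition 1** ([5]). A variable-rate code maps a string of independent uniform bits to a channel input. For each state $\mathbf g$, it specifies a set $J_{\mathbf g}$ of bit positions and a decoder for those bits. The *expected capacity* $\bar C$ is the supremum of $\liminf_n\frac{\log2}{n}\mathbb E[\#J_{\mathbf G}]$ over code sequences whose error probability vanishes in every state.

**Definition 2.** Let $0\le\eta_0<\eta_1<1$. For a code with independent uniform messages $K_0,K_1$, let $e_0(\mathbf g)$ and $e_1(\mathbf g)$ be the probabilities that the decoders for $K_0$ and for $(K_0,K_1)$ fail in state $\mathbf g$. The *two-level outage region* consists of all $(R_0,R_1)\in[0,\infty)^2$ such that, for all $\theta,\delta>0$ and all large $n$, some code satisfies

$$\mathbb P[e_j(\mathbf G)\le\theta]\ge1-\eta_j\ \ (j=0,1),\qquad \tfrac1nH(K_0)\ge R_0-\delta,\qquad\tfrac1nH(K_1|K_0)\ge R_1-\delta.\tag2$$

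**Definition 3.** Let the terminals observe $X^n$ and $Y^n$, drawn i.i.d. from a finite source $P_{XY}$ independently of the channel. Terminal A computes $K_0$, $K_1$ and the channel input from $X^n$ and private randomness. Terminal B decodes from $Y^n$, $\mathbf G$ and the channel output. The *two-level outage CR region* is defined by (2), with the alphabet size of $(K_0,K_1)$ at most $e^{cn}$ for a constant $c$ independent of $\theta,\delta,n$.

**Definition 4.** A number attached to each instance in a class is *approximable* if an algorithm, given an instance and a rational $\varepsilon>0$, returns it to within $\varepsilon$. For a region, the algorithm must return a finite set within Hausdorff distance $\varepsilon$ of it.

### B. Main Results

There are absolute constants $N_0,S_0<10^6$ for which the next three theorems hold. Let $\mathfrak R$ be the class of rational instances with $N_T=N_0$, $N_R=1$ and at most $S_0$ states.

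**Theorem 1.** *The expected capacity is not approximable on $\mathfrak R$. This remains true if every $J_{\mathbf g}$ is required to be an initial segment of the message.*

**Theorem 2.** *For any fixed rationals $0\le\eta_0<\eta_1<1$, the two-level outage region is not approximable on $\mathfrak R$.*

**Theorem 3.** *For any fixed rationals $0\le\eta_0<\eta_1<1$ and any fixed finite source with rational probabilities, the two-level outage CR region, with private randomness at Terminal A, is not approximable on $\mathfrak R$.*

Theorem 1 is proved in Section III, and Theorems 2 and 3 in Section IV.

**Remark 1.** An optimization like (1) over finitely many covariance matrices is approximable by exhaustive search. Hence no such formula gives these capacities. In particular, Gaussian superposition with a bounded number of layers and a bounded symbol extension is strictly suboptimal on some instance.

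**Remark 2.** Padding with zeros extends the theorems to all $N_T\ge N_0$ and $N_R\ge1$. Replacing $(\mathbf G,P)$ by $(\mathbf G\otimes\mathbf I_b,bP)$ multiplies $\bar C$ by $b$. So, if the numbers of antennas are unrestricted, no algorithm finds $\bar C$ even to within one bit.

### C. Auxiliary Results

For bounded random vectors $A,B\in\mathbb R^d$ and a random variable $U$, put

$$F_U(A)=\mathsf I(A;A+\xi\mid U),\qquad F_U(A,B)=\mathsf I(A,B;A+\xi,B+\xi'\mid U),$$

where $\xi,\xi'$ are fresh independent standard Gaussian vectors. Given $0<t\le1/4$, let $\rho_1=\log(1+1/t)$. We call $A$ *$\epsilon$-white given $U$* if

$$\mathbb E|A|^2\le1+\epsilon\qquad\text{and}\qquad F_U(A/\sqrt t)\ge\rho_1-\epsilon .$$

**Theorem 4.** *Let $A$ and $B$ each be $Kt^2$-white given $U$. Put $A^\pm=(A\pm B)/2$ and*

$$\Delta=\frac{F_U(\sqrt tA^+)+F_U(\sqrt tA^-)-\log(1+t)}{t^2},\qquad\omega=\max\{\Delta,t\}.$$

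*Then $\Delta\ge-O(t)$. Moreover, there are an observation $V$, generated from $(A,B)$ and fresh noise, and a reflection $S$ determined by $(U,V)$, such that*

$$\mathsf I(A,B;V|U)=O(t),\qquad\operatorname{mmse}(B-SA\mid U,V)=O(\omega^{1/4}).$$

*The implied constants depend only on $K$.*

**Theorem 5.** *There are an absolute constant $m<240000$ and an algorithm with the following property. Given a Turing machine $\mathcal M$, it outputs a rational projection $\Theta=(\Theta_{cc'})_{c,c'=0}^m$ and a rational $\kappa\in(0,1]$. For reflections $S_0=\mathbf I,S_1,\dots,S_m$ of a common size, define*

$$\operatorname{def}(S)=\sum_{c=0}^m\Big\|S_c-\sum_{c'}\Theta_{cc'}S_{c'}\Big\|_2^2 .$$

*If $\mathcal M$ halts, some such tuple has $\operatorname{def}(S)=0$. Otherwise every such tuple, of any size, has $\operatorname{def}(S)\ge\kappa$.*

These theorems are proved in Sections V and VI.

## III. Proof of Theorem 1

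We assume Theorems 4 and 5. All gains below are real. Thus $n$ complex channel uses are equivalent to $d=2n$ real uses with unit noise variance and power $P$, and $\mathsf I,\mathsf H$ are rates per complex use. In this section all implied constants are absolute.

### A. Auxiliary Lemmas

**Lemma 1.**

(a) $F_U(A)\le\mathbb E\,\tau\log(\mathbf I+\operatorname{cov}(A|U))\le\log(1+\mathbb E|A|^2)$.

(b) $F_U(A)-F_{U,V}(A)=\mathsf I(V;A+\xi|U)\in[0,\mathsf I(A;V|U)]$, *and likewise for pairs.*

(c) $F_U(A,B)\le F_U(A)+F_U(B)$. *The left side is invariant under orthogonal $2\times2$ transformations of the pair.*

(d) *The function $\phi_U(s_1,s_2)=F_U(\sqrt{s_1}A,\sqrt{s_2}B)$ is continuous. Let $C_{AA},C_{BA},C_{BB}$ be the blocks of the covariance of $(A,B)$ given $U$ and the two noisy observations. For $s_1,s_2>0$,*

$$\partial_1\phi_U=\mathbb E\,\tau(C_{AA}),\qquad\partial_1^2\phi_U=-\mathbb E\|C_{AA}\|_2^2,\qquad\partial_1\partial_2\phi_U=-\mathbb E\|C_{BA}\|_2^2,$$

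*and symmetrically in the second variable.*

(e) $F_U(\alpha A)\le\max\{1,\alpha^2\}F_U(A)$, *and* $\big|\sqrt{F_U(A+B)}-\sqrt{F_U(A)}\big|\le\sqrt{F_U(B)}$.

*Proof.* Parts (a)–(c) follow from the Gaussian entropy bound, the chain rule and rotation invariance of the noise. Part (d) is the gradient formula of [16] and its derivative [17, Theorem 2], specialized to diagonal gains and averaged over $U$. Boundedness justifies the averaging.

By (d), $s\mapsto F_U(\sqrt sA)$ is nondecreasing and concave, which gives the first claim of (e). For $0<\lambda<1$, data processing and (c) give

$$F_U(A+B)\le F_U\big(A/\sqrt\lambda,\,B/\sqrt{1-\lambda}\big)\le\frac{F_U(A)}\lambda+\frac{F_U(B)}{1-\lambda}.$$

Optimizing $\lambda$ shows that $\sqrt{F_U}$ is subadditive. Since $F_U(-B)=F_U(B)$, the second claim follows. ∎

**Lemma 2.** *Let $A$ and $B$ be $\epsilon$-white given $U$.*

(a) *If $\mathsf I(A;V|U)\le x$, then $A$ is $(\epsilon+x)$-white given $(U,V)$.*

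(b) *The matrix $C=\operatorname{cov}(A|U)$ satisfies $\mathbb E\,\tau(C)\ge1-(1+t)\epsilon$ and $\mathbb E\|C-\mathbf I\|_1=O(\sqrt\epsilon+\epsilon)$.*

(c) $\phi_U\le(1+\epsilon)(s_1+s_2)$, *and* $\partial_i\phi_U\ge1-(1+t)(\epsilon+\phi_U)$ *for* $i=1,2$.

*Proof.* Part (a) follows from Lemma 1(b). For (b), put $C'=(t\mathbf I+C)/(1+t)$. Then $\mathbb E\,\tau(C')\le1+\epsilon$, and $\mathbb E\,\tau\log C'\ge-\epsilon$ by Lemma 1(a). The inequality $\log y\le y-1$ gives the first bound. The inequality $(\sqrt y-1)^2\le y-1-\log y$ gives $\mathbb E\|\sqrt{C'}-\mathbf I\|_2^2\le2\epsilon$, and Cauchy–Schwarz gives the second bound.

The first part of (c) follows from Lemma 1(a),(c). For the second, apply (a) and (b) with $V$ equal to the two noisy observations, and use Lemma 1(d). ∎

### B. Construction of the Channel

Given $\mathcal M$, compute $\Theta$ and $\kappa$ by Theorem 5. Choose $t\le c_0\kappa^4$ with $t^{-1/2}$ an integer, where $c_0$ is a sufficiently small absolute constant. Put

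$$\mu=t^8,\qquad\nu=t^{13},\qquad P=1+\mu(m+1),$$

and choose an integer $\rho\ge40\log(1/t)$.

There are $N_0=m+2$ antennas, with input sequences $T=(T_\circ,T_0,\dots,T_m)$, each in $\mathbb R^d$. Define

$$B_c=\mu^{-1/2}\sum_{c'=0}^m\Theta_{cc'}T_{c'},\qquad c=0,\dots,m.$$

Since $\Theta$ is a projection, every admissible input satisfies

$$B_c=\sum_{c'}\Theta_{cc'}B_{c'},\qquad|T_\circ|^2+\mu\sum_c|B_c|^2\le P.\tag3$$

For each $\pi\in\{0,\nu,2\nu,\dots,1\}^m$ we define one channel. Write $\pi_c^+=\pi_c$ and $\pi_c^-=1-\pi_c$. In state $g$ the output is

$$Z_g=\gamma_gT_\circ+H_g+\xi ,$$

where $\gamma_g>0$ is a rational number with $\rho+v_g\le\log\gamma_g^2\le\rho+v_g+\nu$, and the remaining data are as follows.

| State $g$ | $H_g$ | $v_g$ | Probability $p_g$ |
|---|---|---|---|
| base state $\circ$ | $0$ | $0$ | the remainder, at least $1/2$ |
| strong states $c=0,\dots,m$ | $B_c/\sqrt t$ | $\rho_1$ | $2\mu$ |
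| test states $(c,\pm)$, $c=1,\dots,m$ | $\sqrt t\,(B_0\pm B_c)/2$ | $\pi_c^\pm\log(1+t)$ | $\mu t/(2m)$ |

This is a rational instance with one receive antenna and at most $3m+2$ states. We set $S_0=3m+3$ and

$$R^\star=\rho+2\mu(m+1)\rho_1 .$$

### C. Direct Proof

**Lemma 3.** *If $\mathcal M$ halts, then for some $\pi$ the following is achievable. All states decode a first message at any rate below $\rho-\nu$. The strong states also decode a second message at any rate below $\rho_1$. The messages may have any given joint distribution.*

*Proof.* Take reflections with $\operatorname{def}(S)=0$, of size $d_0$, and choose $\pi_c$ within $\nu$ of $\tau((\mathbf I+S_c)/2)$. Regard $d_0$ real channel uses as one symbol. Let $T_\circ$ and $A$ be independent standard Gaussian vectors, and put $T_c=\sqrt\mu\,S_cA$. Then $B_c=S_cA$, and the expected power is $P$.

The covariance of $H_g$ is $0$ in the base state, $\mathbf I/t$ in a strong state, and $t(\mathbf I\pm S_c)/2$ in a test state. Therefore

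$$\mathsf I(T_\circ;Z_g)\ge\log\gamma_g^2-\tau\log(\mathbf I+\operatorname{cov}H_g)\ge\rho-\nu$$

in every state. In a strong state, $\mathsf I(A;Z_c|T_\circ)=\rho_1$. Random superposition coding with successive decoding [19, Ch. 5], the usual power back-off and a union bound over the states prove the claim. The error probability averaged over the ensemble is the same for every message pair. ∎

In particular, $\bar C\ge R^\star-\nu$ for this $\pi$, and the decoded sets are initial segments.

### D. Converse Proof

For any random admissible input, write $\sigma_c^2=\mathbb E|B_c|^2$ and $\Sigma=\sum_c(\sigma_c^2-1)$. By (3), $\mathbb E|T_\circ|^2\le1-\mu\Sigma$ and $|H_g|^2\le2t^{-9}$. Since $\gamma_g\ge t^{-20}$,

$$1+\mathbb E|\gamma_gT_\circ+H_g|^2\le\gamma_g^2(1-\mu\Sigma+\nu).$$

Hence

$$\mathsf I(T;Z_g)\le\rho+v_g+2\nu-\mu\Sigma.\tag4$$

The next lemma allows side information, which is needed for Theorem 3.

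**Lemma 4.** *Suppose that $\mathcal M$ does not halt, and let $\pi$ be arbitrary. Let $\tilde Y$ and $(V_g)$ be finite-valued random variables such that $(T,\tilde Y,(V_g))$ is independent of the noise. If $\mathsf H(V_g|Z_g,\tilde Y)\le\nu$ for all $g$, then*

$$\sum_gp_g\,\mathsf H(V_g|\tilde Y)\le R^\star-4\nu .$$

*Proof.* Put $R_g=\mathsf H(V_g|\tilde Y)$ and $\rho'=\rho+3\nu-\mu\Sigma$. Let $U=(\tilde Y,V_\circ)$, and let $U^\star$ consist of $U$ and the $V_g$ of all test states.

*Step 1: Bounds for single states.* Let $U'$ be any collection of these variables that contains $\tilde Y$ and $V_g$. Then $R_g\le\mathsf I(U';Z_g)+\nu$, so (4) gives

$$R_g\le\rho'+v_g-F_{U'}(\gamma_gT_\circ+H_g).\tag5$$

In particular, $\zeta:=\rho'-R_\circ\ge F_U(\gamma_\circ T_\circ)\ge0$. Put $b=2\sqrt{\zeta/t}$. Since $\gamma_g^2/\gamma_\circ^2\le4/t$, Lemma 1(b),(e) gives

$$\Big|\sqrt{F_{U'}(\gamma_gT_\circ+H_g)}-\sqrt{F_{U'}(H_g)}\Big|\le b\quad\text{whenever }U'\text{ contains }U.\tag6$$

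We will use that $|\sqrt x-\sqrt y|\le b$ implies $|\min\{a,x\}-\min\{a,y\}|\le2b\sqrt a$.

For a strong state, (5) gives $R_c\le\rho'+\rho_1$. Also,

$$R_c\le R_\circ+\mathsf H(V_c|U)\le\rho'+F_U(\gamma_cT_\circ+H_c)+\nu .$$

Let $\delta_c=\max\{0,\rho_1-F_U(B_c/\sqrt t)\}$. By (6) and $\rho_1\le1/t$,

$$R_c\le\rho'+\rho_1-\delta_c+\nu+2b/\sqrt t.\tag7$$

For a test state, (5) and (6) give

$$R_g\le\rho'+v_g-\min\{1,F_{U^\star}(H_g)\}+2b.\tag8$$

*Step 2: The weighted sum.* Define

$$\mathcal D=\frac\zeta{4\mu}+\sum_{c=0}^m(2\delta_c+\sigma_c^2-1),\qquad\mathcal T=\sum_{\text{test }g}\big(\min\{1,F_{U^\star}(H_g)\}-v_g\big).$$

Average $R_\circ=\rho'-\zeta$, (7) and (8) with the weights $p_g$. The terms containing $b$ contribute $O(\mu\sqrt\zeta/t)$, which is at most $\zeta/4+O(\mu^2/t^2)$. Since $p_\circ\ge1/2$,

$$\sum_gp_gR_g\le R^\star+O(t^{13})-\mu\Big(\mathcal D+\frac t{2m}\mathcal T\Big).$$

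For small $c_0$, it therefore suffices to prove

$$\mathcal D+\frac t{2m}\mathcal T\ge\frac{t^4}{2m}.\tag9$$

Since $\mathcal T\ge-mt$, this holds if $\mathcal D\ge t^2$. Assume from now on that $\mathcal D<t^2$.

Lemma 1(a) gives $F_U(B_c/\sqrt t)\le\rho_1+(\sigma_c^2-1)/(1+t)$, so $1-\sigma_c^2\le\frac32\delta_c$. Hence

$$2\delta_c+\sigma_c^2-1\ge\max\{\delta_c/2,\ \sigma_c^2-1\}\ge0 .$$

It follows that $\mathcal D\ge0$, that every $B_c$ is $2t^2$-white given $U$, and that $b\le t^2$. To obtain (9), we show that $\mathcal T\ge t^3$.

*Step 3: Test states decode little beyond $U$.* Fix $g=(c,\pm)$ and put $x=\mathsf H(V_g|U)$. Let $\phi$ refer to the pair $(B_0,B_c)$. By (6) and $F_U(H_g)\le2t$,

$$x\le\mathsf I(V_g;Z_g|U)+\nu\le F_U(H_g)-F_{U,V_g}(H_g)+O(t^2).$$

The observation $H_g+\xi$ can be computed from noisy observations of $\sqrt{t/2}\,B_0$ and $\sqrt{t/2}\,B_c$. Thus Lemma 1(b) gives

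$$x\le\phi_U(\tfrac t2,\tfrac t2)-\phi_{U,V_g}(\tfrac t2,\tfrac t2)+O(t^2).$$

On $[0,t/2]^2$ we have $\phi_{U,V_g}\le\phi_U\le t+2t^3$. By Lemma 2(a),(c), $\partial_i\phi_{U,V_g}\ge1-2x-O(t)$ there. Integrating yields $x\le2tx+O(t^2)$, and hence $x=O(t^2)$.

There are $2m$ test states, so $\mathsf H(U^\star|U)=O(t^2)$. By Lemma 2(a), every $B_c$ is $O(t^2)$-white given $U^\star$.

*Step 4: Extraction of reflections.* Apply Theorem 4 to $(B_0,B_c)$ given $U^\star$, for $c=1,\dots,m$, with independent fresh noises. We obtain numbers $\Delta_c\ge-O(t)$ and random reflections $S_c$. Put $S_0=\mathbf I$ and $\omega=\max\{t,\Delta_1,\dots,\Delta_m\}$. Since $F_{U^\star}(H_g)\le2t<1$ in the test states, $\mathcal T=t^2\sum_c\Delta_c$.

Let $\hat U$ consist of $U^\star$ and the $m$ observations. These observations are independent given $(T,U^\star)$, so together they carry information $O(t)$ about $T$. By Lemma 2, the matrix $C=\operatorname{cov}(B_0|\hat U)$ satisfies $\mathbb E\|C-\mathbf I\|_1=O(\sqrt t)$. Further conditioning does not increase the mmse, so

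$$\operatorname{mmse}(B_c-S_cB_0\mid\hat U)=O(\omega^{1/4}),\qquad c=0,\dots,m.$$

The matrix $D_c=S_c-\sum_{c'}\Theta_{cc'}S_{c'}$ is determined by $\hat U$, and $\|D_c\|=O(1)$. By (3), $D_cB_0$ is a linear combination of the vectors $B_{c'}-S_{c'}B_0$ with bounded coefficients. Hence

$$\mathbb E\|D_c\|_2^2\le\mathbb E\,\tau(D_cCD_c^T)+O(\sqrt t)=\operatorname{mmse}(D_cB_0|\hat U)+O(\sqrt t)=O(\omega^{1/4}).$$

Theorem 5 now gives $\kappa\le\mathbb E\operatorname{def}(S)=O(\omega^{1/4})$. Since $t\le c_0\kappa^4$, a small $c_0$ makes $\omega/t$ exceed any prescribed absolute constant. Then $\omega=\max_c\Delta_c$, and $\sum_c\Delta_c\ge\omega-O(t)\ge t$. Thus $\mathcal T\ge t^3$. ∎

### E. Completion of the Proof

For a variable-rate code, let $V_g$ be the bits in $J_g$ and let $\tilde Y$ be constant. By Fano's inequality and (4), the rates are bounded and $\mathsf H(V_g|Z_g)\to0$. So, if $\mathcal M$ does not halt, Lemma 4 gives $\bar C\le R^\star-4\nu$ for every $\pi$. If $\mathcal M$ halts, Lemma 3 gives $\bar C\ge R^\star-\nu$ for some $\pi$. Both statements also hold under the restriction to initial segments.

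There are finitely many $\pi$, and the channels, $R^\star$ and $\nu$ are computable from $\mathcal M$. An approximation algorithm would therefore decide the halting problem. ∎

## IV. Proof of Theorems 2 and 3

Keep the states of Section III-B and add the zero state, with probability $\eta_0$. The base and test states share the probability $\eta_1-\eta_0$ equally. The strong states share $1-\eta_1$ equally.

For Theorem 2, put $I_0=0$ and let $\tilde Y$ be constant. For Theorem 3, put $I_0=I(X;Y)$ and $\tilde Y=Y^n$, and choose $\rho\ge H(X|Y)+1$.

### A. Direct Proof

If $\mathcal M$ halts, then $(\rho+I_0-\nu,\rho_1)$ belongs to the region for some $\pi$. For Theorem 2, this is Lemma 3.

For Theorem 3, the first message consists of a Slepian–Wolf index of $X^n$, at a rate just above $H(X|Y)$, and of private random bits that fill the remaining rate. Let $K_0$ consist of $X^n$ and these bits. Its rate approaches $H(X)+\rho-\nu-H(X|Y)=\rho+I_0-\nu$. The second message consists of further private random bits and serves as $K_1$.

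### B. Converse Proof

Suppose that $\mathcal M$ does not halt and that $(\rho+I_0-2\nu,\rho_1-\nu)$ is achievable. Since $\mathsf I(K_0,K_1;\tilde Y)\le I_0$, condition (2) gives

$$\mathsf H(K_0|\tilde Y)\ge\rho-2\nu-\delta,\qquad\mathsf H(K_0,K_1|\tilde Y)\ge\rho+\rho_1-3\nu-2\delta .$$

Take $\theta,\delta$ small and $n$ large, and use Fano's inequality. The zero state cannot recover $K_0$, so all other states must. By (4), the base and test states have $\mathsf I(T;Z_g)\le\rho+1$. Since $\rho_1>2$, they cannot recover $(K_0,K_1)$, so all strong states must.

Apply Lemma 4, with its original weights $p_g$, taking $V_g=(K_0,K_1)$ in the strong states and $V_g=K_0$ otherwise. It gives $R^\star-3\nu-2\delta\le R^\star-4\nu$, a contradiction.

The regions are closed under decreasing the rates. So the distance from $(\rho+I_0-\nu,\rho_1)$ to the region is zero for some $\pi$ if $\mathcal M$ halts, and at least $\nu$ for all $\pi$ otherwise. This proves both theorems. ∎

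**Remark 3.** The model of [2] has no private randomness. Theorem 3 holds in that model if the source is part of the input. It suffices to append to $X$ an independent uniform symbol of entropy larger than $\rho+\rho_1$.

## V. Proof of Theorem 4

### A. The Information Function Is Determined to Second Order

Write $\phi=\phi_U$ and $s=s_1+s_2$. On $[0,t/2]^2$, Lemma 2(c) gives $\partial_i\phi\ge1-s-O(t^2)$. Hence, for a constant $K'$ depending only on $K$, the function

$$\phi-s+s^2/2+K't^2s$$

is nondecreasing in both variables. It vanishes at the origin. At the opposite corner, Lemma 1(c) gives

$$\phi(\tfrac t2,\tfrac t2)=F_U(\sqrt tA^+,\sqrt tA^-)\le\log(1+t)+\Delta t^2 .$$

Since $\log(1+t)=t-t^2/2+O(t^3)$, we obtain $\Delta\ge-O(t)$, together with

$$|\phi-s+s^2/2|=O(\omega t^2)\quad\text{on }[0,t/2]^2,\tag{10}$$

$$F_U(\sqrt tA^+)+F_U(\sqrt tA^-)-F_U(\sqrt tA^+,\sqrt tA^-)=O(\omega t^2).\tag{11}$$

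If $\omega>1$, the remaining assertion holds with constant $V$ and $S=\mathbf I$. Assume $\omega\le1$.

### B. An Approximate Linear Relation

Fix a smooth probability density $\psi$ with compact support in $(0,1/4)^2$. Draw $(s_1,s_2)$ from the density $t^{-2}\psi(\cdot/t)$, and include this draw in the expectations. The second derivatives of this density have $L^1$ norm $O(t^{-2})$. Integrating by parts twice, (10) and Lemma 1(d) show that each of

$$\mathbb E\|C_{AA}\|_2^2,\qquad\mathbb E\|C_{BB}\|_2^2,\qquad\mathbb E\|C_{BA}\|_2^2$$

equals $1+O(\omega)$. The bound on $\partial_i\phi$ gives $\mathbb E\,\tau(C_{AA}),\mathbb E\,\tau(C_{BB})\ge1-O(t)$. Therefore

$$\mathbb E\|C_{AA}-\mathbf I\|_2^2+\mathbb E\|C_{BB}-\mathbf I\|_2^2=O(\omega).$$

The joint covariance is positive semi-definite. Thus $C_{BA}=C_{BB}^{1/2}\Gamma C_{AA}^{1/2}$ with $\|\Gamma\|\le1$, and pseudo-inverses give a measurable choice of $\Gamma$. Put $D_A=C_{AA}^{1/2}-\mathbf I$, and define $D_B$ likewise. Both $|\sqrt y-1|$ and $(\sqrt y-1)^2$ are at most $|y-1|$. So Hölder's inequality yields

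$$\|C_{BA}-\Gamma\|_2\le\|D_A\|_2+\|D_B\|_2+\|D_A\|_4\|D_B\|_4\le\tfrac32\big(\|C_{AA}-\mathbf I\|_2+\|C_{BB}-\mathbf I\|_2\big).$$

Hence $\mathbb E\|C_{BA}-\Gamma\|_2^2=O(\omega)$. It follows that $\mathbb E\|\Gamma\|_2^2$ and $\mathbb E\,\tau(\Gamma^TC_{BA})$ are both at least $1-O(\sqrt\omega)$.

The normalized conditional variance of $B-\Gamma A$ is at most $\tau(C_{BB})+\tau(C_{AA})-2\tau(\Gamma^TC_{BA})$. The first two terms have mean at most $1+Kt^2$ each. We can therefore fix $(s_1,s_2)\in(0,t/4)^2$ such that the corresponding pair of observations $V_1$, and the matrix $\Gamma=\Gamma(U,V_1)$, satisfy

$$\mathbb E\big[1-\|\Gamma\|_2^2\big]+\operatorname{mmse}(B-\Gamma A\mid U,V_1)=O(\sqrt\omega).\tag{12}$$

Both terms on the left are nonnegative.

### C. Symmetry of the Relation

Now observe $\sqrt uA^+$ and $\sqrt{u'}A^-$ in independent noise. By Lemma 1(d), the left side of (11) equals

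$$\int_0^t\!\!\int_0^t\mathbb E\|C_{A^+A^-}\|_2^2\,du\,du'.$$

So some $(u,u')\in[t/2,t]^2$ has $\mathbb E\|C_{A^+A^-}\|_2^2=O(\omega)$. Call the corresponding pair of observations $V_2$.

Observing $A^+$ and $A^-$ at signal-to-noise ratio $t/2$ is equivalent to observing $A$ and $B$ at ratio $t/4$. We may thus generate $V_1$ from $V_2$ and fresh noise. Put $V=(V_1,V_2)$. The posterior given $(U,V)$ is the posterior given $(U,V_2)$, and

$$\mathsf I(A,B;V|U)\le\phi(\tfrac t2,\tfrac t2)=O(t).$$

From now on, covariances are conditional on $(U,V)$. By Lemma 2, $\mathbb E\|C_{AA}-\mathbf I\|_1=O(\sqrt t)$.

The antisymmetric part of $4C_{A^+A^-}$ is $C_{BA}-C_{BA}^T$. Hence $\mathbb E\|C_{BA}-C_{BA}^T\|_1=O(\sqrt\omega)$. Moreover,

$$C_{BA}-\Gamma=\Gamma(C_{AA}-\mathbf I)+\operatorname{cov}(B-\Gamma A,\,A\mid U,V).$$

The trace norm of a cross-covariance is at most the geometric mean of the two total variances. With (12), this gives $\mathbb E\|C_{BA}-\Gamma\|_1=O(\omega^{1/4})$. Write $\Gamma=\Gamma_s+\Gamma_a$ for the symmetric and antisymmetric parts. Then

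$$\mathbb E\|\Gamma_a\|_2^2\le\mathbb E\|\Gamma_a\|_1=O(\omega^{1/4}).$$

Let $S=\operatorname{sign}(\Gamma_s)$, with $\operatorname{sign}(0)=1$. This is a reflection. Since $(1-|y|)^2\le1-y^2$ on $[-1,1]$,

$$\mathbb E\|S-\Gamma\|_2^2\le\mathbb E\big[1-\|\Gamma\|_2^2+2\|\Gamma_a\|_2^2\big]=O(\omega^{1/4}).$$

Finally,

$$\operatorname{mmse}((S-\Gamma)A\mid U,V)\le\mathbb E\|S-\Gamma\|_2^2+4\,\mathbb E\|C_{AA}-\mathbf I\|_1=O(\omega^{1/4}).$$

Together with (12), this proves Theorem 4. ∎

## VI. Proof of Theorem 5

The letters in this section are independent of the channel notation.

### A. The Nonlocal Game

We use MIP\* = RE [10] in its synchronous form; see also [20, Theorem 3.2]. From $\mathcal M$ one can compute a finite two-player game with the following properties.

- If $\mathcal M$ halts, there are finite-dimensional projective measurements $(A_{x,a})_a$, one for each question $x$, such that the answer distribution $\tau(A_{x,a}A_{y,b})$ wins with probability one.
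- If $\mathcal M$ does not halt, every finite-dimensional entangled strategy wins with probability at most $1/2$.

Let there be $p$ questions and $q$ answers. Number the pairs $i=(x,a)$ from $0$ to $L-1$, where $L=pq$. Let $\mathcal F$ contain all rejected pairs $((x,a),(y,b))$ whose questions have positive probability, and all pairs $((x,a),(x,b))$ with $a\ne b$. A *perfect family* consists of projections with

$$\sum_aA_{x,a}=\mathbf I\ \text{ for all }x,\qquad A_iA_j=0\ \text{ for }(i,j)\in\mathcal F.$$

If $\mathcal M$ halts, a perfect family of matrices exists. Doubling the dimension makes it real.

**Lemma 5.** *If $\mathcal M$ does not halt, then all real positive semi-definite matrices $A_i$ satisfy*

$$\Phi(A):=\sum_x\Big\|\mathbf I-\sum_aA_{x,a}\Big\|_2^2+\sum_{(i,j)\in\mathcal F}\tau(A_iA_j)\ \ge\ (20L^2)^{-2}.$$

*Proof.* Let $\Phi(A)=\epsilon^2$, where we may assume $\epsilon\le1$. Fix $x$ and put $Y=\sum_aA_{x,a}$. Define $D\succeq0$ by $(\mathbf I+D)^2=\max\{Y,\mathbf I\}$, so that $2D+D^2=(Y-\mathbf I)_+$. The matrices $A'_{x,a}=(\mathbf I+D)^{-1}A_{x,a}(\mathbf I+D)^{-1}$ sum to $\min\{Y,\mathbf I\}$, and

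$$\|A_{x,a}-A'_{x,a}\|_2\le2\|D\|_2+\|D^2\|_2\le2\epsilon .$$

Add $(\mathbf I-Y)_+$ to one of them. This gives a positive operator-valued measurement with $\|A_i-A_i'\|_2\le3\epsilon$.

Since $\|A_i\|_2\le2$ and $\|A_i'\|_2\le1$, we have $\tau(A_i'A_j')\le\tau(A_iA_j)+9\epsilon$. A maximally entangled state realizes the answer distribution $\tau(A_i'A_j')$, which therefore loses with probability at least $1/2$. Hence $1/2\le\epsilon^2+9L^2\epsilon\le10L^2\epsilon$. ∎

### B. Ten Unknowns Suffice

We store the whole family in one block-diagonal operator, and the set $\mathcal F$ in the binary digits of one coefficient. Put $M=L(L+1)$. Let $\chi_l=1$ if $(l\bmod L,\ l\bmod(L+1))\in\mathcal F$, and $\chi_l=0$ otherwise. Put $\alpha=\sum_{l=1}^M2^{M-l}\chi_l$.

The unknowns are orthogonal operators $U,W$, projections $\Pi,C,E,P,P'$, and symmetric operators $N,D,Q$ of norm at most $2^M$. We require that $C,E,P,P'$ commute with $N$, and that

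$$UNU^T=N-\mathbf I+M\Pi,\qquad N\Pi=0,\tag{13}$$

$$WNW^T=N-L\mathbf I+MC,\qquad WU=UW,\tag{14}$$

$$D=2UDU^T+E-\alpha\Pi,\qquad D\Pi=0,\tag{15}$$

$$PW=WP,\qquad P'WU=WUP',\qquad C(P-P')=0,\qquad EPP'=0,\tag{16}$$

$$P-\mathbf I/q=Q-UQU^T.\tag{17}$$

**Lemma 6.** *A perfect family of real matrices gives a real matrix solution. Conversely, consider a solution on a nonzero real Hilbert space, inside a $\ast$-algebra with a faithful tracial state $\tau$. Then the operators*

$$\sum_{l=0}^{M-1}U^lw_iU^{-l},\qquad w_i=\Pi U^{-i}PU^i\Pi\quad(0\le i<L),$$

*form a perfect family.*

*Proof.* Given a perfect family, put $A_L=0$ and use block matrices indexed by $l=0,\dots,M-1$. Let $U$ be the cyclic shift $l\mapsto l+1$, and $W=U^L$. The other unknowns are block diagonal. Their $l$-th blocks are:

- $l$ for $N$, and $\chi_l$ for $E$;
- the indicators of $l=0$ for $\Pi$, and of $l<L$ for $C$;
- $A_{l\bmod L}$ for $P$, and $A_{l\bmod(L+1)}$ for $P'$;
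- $\sum_{r=1}^l2^{l-r}\chi_r$ for $D$, and $\sum_{r=1}^l(A_{r\bmod L}-\mathbf I/q)$ for $Q$.

The relations hold block by block. For (17) at $l=0$, use $\sum_{i<L}A_i=(L/q)\mathbf I$.

For the converse, let $N'$ be the restriction of $N$ to $\ker\Pi$. By (13),

$$\operatorname{spec}N'-1\ \subseteq\ \operatorname{spec}N\ \subseteq\ (\operatorname{spec}N'-1)\cup\{M-1\}.$$

The second inclusion and boundedness show that $\operatorname{spec}N$ consists of integers at most $M-1$. The first, together with $\operatorname{spec}N\subseteq\operatorname{spec}N'\cup\{0\}$, shows that the least element of $\operatorname{spec}N'$ is $1$. Thus $N$ has spectral projections $\Pi_0=\Pi,\Pi_1,\dots,\Pi_{M-1}$. By (13), $U\Pi_lU^T=\Pi_{l+1}$, with indices modulo $M$.

The spectrum of the left side of (14) lies in $[0,M-1]$. This forces $C=\sum_{l<L}\Pi_l$, and then $W\Pi_lW^T=\Pi_{l+L}$.

Write $Y_{[l]}=\Pi U^{-l}YU^l\Pi$. We have $D_{[0]}=D_{[M]}=0$, so iterating (15) gives

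$$\sum_{l=1}^M2^{M-l}E_{[l]}=\alpha\Pi ,$$

where each $E_{[l]}$ is a projection below $\Pi$. If $\chi_1=0$, then $\alpha<2^{M-1}$, which forces $E_{[1]}=0$. If $\chi_1=1$, the same argument applied to the projections $\Pi-E_{[l]}$ forces $E_{[1]}=\Pi$. By induction, $E=\sum_l\chi_l\Pi_l$.

The operators $w_i=P_{[i]}$ are projections below $\Pi$. The relation $C(P-P')=0$ gives $w_i=P'_{[i]}$ for $i<L$. For $(i,j)\in\mathcal F$, put

$$V=W^{i-j}U^i=(WU)^{i-j}U^j .$$

By (16), $V^TPV=U^{-i}PU^i$ and $V^TP'V=U^{-j}P'U^j$. Both commute with $\Pi$. Moreover, $V\Pi V^T=\Pi_l$ with $l=L(i-j)+i$. This $l$ is congruent to $i$ modulo $L$ and to $j$ modulo $L+1$, so $\chi_l=1$. Hence

$$w_iw_j=V^T\Pi_lEPP'V=0 .$$

In particular, $\sum_aw_{x,a}$ is a projection below $\Pi$ for each $x$. By (17), $\tau(P)=1/q$. Since $P$ commutes with $W$, also $\tau(P)=(L+1)\sum_i\tau(w_i)$. As $\tau(\Pi)=1/M$, this gives $\sum_i\tau(w_i)=p\,\tau(\Pi)$. Faithfulness yields $\sum_aw_{x,a}=\Pi$ for all $x$. The claim follows from $\sum_lU^l\Pi U^{-l}=\mathbf I$. ∎

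### C. Linear Relations among Reflections

We first make all ten unknowns orthogonal. Write each projection as $(\mathbf I+O)/2$ with $O=O^T$. Write each of $N,D,Q$ as $2^{M-1}(O+O^T)$. After tensoring with $\mathbf I_2$, every matrix solution has this form. Indeed, for a symmetric contraction $Y$, the matrix

$$Y\otimes\mathbf I_2+\sqrt{\mathbf I-Y^2}\otimes\begin{pmatrix}0&1\\-1&0\end{pmatrix}$$

is orthogonal and has symmetric part $Y\otimes\mathbf I_2$.

Let $\mathcal W$ be the set of the $7621$ elements of length at most three in the free group on ten letters. Call $(a,b)$ *admissible* if $a,b,ab\in\mathcal W$ and either $a=1$ or $b$ has length at most one. Our relations have degree at most three. They are therefore equivalent to a system in orthogonal unknowns $(O_a)_{a\in\mathcal W}$ that consists of

$$O_aO_b=O_{ab}\quad\text{for admissible }(a,b),\tag{18}$$

and of rational linear relations $\sum_a\lambda_aO_a=0$.

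We remove the products by a construction of von Staudt type. Take symmetric unknowns $e_1,e_2,e_3$ and $Y_a^{ij}$, for $a\in\mathcal W$ and $1\le i<j\le3$. Impose $e_1+e_2+e_3=\mathbf I$, and $\sum_a\lambda_aY_a^{12}=0$ for each of the linear relations. Require that

$$e_i,\qquad\tfrac12(e_i+e_j\pm Y_a^{ij}),\qquad\tfrac12\big(e_i+e_j+\tfrac35Y_a^{ij}+\tfrac45(e_i-e_j)\big),\qquad\tfrac13\big(\mathbf I+Y_a^{12}+Y_b^{23}+Y_{ab}^{13}\big)\tag{19}$$

be projections, the last for admissible $(a,b)$.

The first conditions split the space into three orthogonal blocks. The second say that $Y_a^{ij}$ is a reflection of the range of $e_i+e_j$ and vanishes on its complement. The third then say that $Y_a^{ij}$ anticommutes with $e_i-e_j$. Equivalently, $Y_a^{ij}=y_a^{ij}+(y_a^{ij})^T$, where $y_a^{ij}=e_iY_a^{ij}e_j$ maps block $j$ isometrically onto block $i$.

For $Y=Y_a^{12}+Y_b^{23}+Y_{ab}^{13}$, the last condition reads $Y^2=Y+2\mathbf I$. Comparing blocks, this is equivalent to $y_a^{12}y_b^{23}=y_{ab}^{13}$.

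Identify the three blocks by the maps $y_1^{ij}$, which is consistent by the pair $(1,1)$. The pairs $(a,1)$ and $(1,a)$ show that $y_a^{12}$, $y_a^{23}$ and $y_a^{13}$ are one orthogonal operator $O_a$. These operators satisfy (18) and the linear relations. Conversely, every solution $(O_a)$ gives a solution of (19) on three copies of its space.

Let $m$ be the length of the list (19). It does not depend on $\mathcal M$, and $m\le3+31\cdot7621<240000$. Write the $c$-th entry as $(\mathbf I+S_c)/2$, and put $S_0=\mathbf I$. The unknowns $e_i$ and $Y_a^{ij}$ are linear combinations of the $S_c$. So the system says exactly that the $S_c$ are reflections and that the tuple $(S_0,\dots,S_m)$ satisfies the equations of a computable rational subspace of $\mathbb R^{m+1}$. Let $\Theta$ be the projection onto this subspace. If $\mathcal M$ halts, we have constructed matrices with $\operatorname{def}(S)=0$.

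Copying the family of Lemma 6 to all three blocks gives explicit rational noncommutative polynomials $f_i(S)$. They form a perfect family in every exact solution that carries a faithful tracial state.

### D. A Computable Gap

We use a moment relaxation in the manner of [21]. Let $\mathcal G$ be the free product of $m$ groups of order two. There are explicit elements $h_1,h_2$ of its rational group algebra such that, for all matrix reflections,

$$\tau(h_1(S))=\operatorname{def}(S),\qquad\tau(h_2(S))=\Phi\big((f_i(S)^Tf_i(S))_i\big).$$

For $r$ at least the degrees of $h_1$ and $h_2$, ask whether there is a real function $\lambda$ on the words of length at most $2r$, extended linearly, with the following properties:

1. $\lambda(1)=1$, and $\lambda(uv)=\lambda(vu)$ for all words $u,v$ of length at most $r$.
2. The matrix $(\lambda(u^{-1}v))_{u,v}$, indexed by these words, is symmetric and positive semi-definite.
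3. $\lambda(h_1)\le1/r$ and $\lambda(h_2)\ge(20L^2)^{-2}$.

This question is decidable by Tarski's theorem on real closed fields.

The answer is negative for some $r$. Suppose otherwise. Since $|\lambda|\le1$ on words, a subsequence of solutions converges to a tracial state $\lambda$ on the real group algebra, with $\lambda(h_1)=0$ and $\lambda(h_2)>0$. By traciality, the elements $y$ with $\lambda(y^Ty)=0$ form a two-sided ideal. In the Gelfand–Naimark–Segal representation, the generators are thus reflections that satisfy the linear relations exactly, and $\lambda$ is a faithful trace on the represented algebra. The $f_i$ then form a perfect family, so $\lambda(h_2)=0$. This is a contradiction.

The algorithm finds the first $r$ with a negative answer and outputs $\kappa=1/r$. Suppose that $\mathcal M$ does not halt and that some matrix reflections have $\operatorname{def}(S)<\kappa$. By Lemma 5, their normalized trace satisfies conditions 1–3 for this $r$, which is impossible. This proves Theorem 5. ∎

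## VII. Conclusion and Discussion

With one outage level, a slow fading channel with finitely many states has the log-det capacity (1). We have shown that a second outage level, or the expected-rate criterion, leads to capacities that no algorithm can approximate to a prescribed accuracy. This holds with one receive antenna and with fixed, large numbers of transmit antennas and states. In the halting case, two Gaussian layers suffice for the reduction. The difficulty lies in the choice of a linear space-time code for the second layer.

The theorems concern algorithms that must work for all state distributions in the class. They do not exhibit a single channel whose capacity is a noncomputable number, and they say nothing about particular distributions such as i.i.d. Rayleigh fading. We have not optimized the constants. The smallest number of transmit antennas for which Theorem 1 holds remains open, and in particular whether two suffice.

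## References

[1] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography. II. CR capacity," *IEEE Trans. Inf. Theory*, vol. 44, no. 1, 1998.

[2] R. Ezzine, M. Wiese, C. Deppe and H. Boche, "Message transmission and common randomness generation over MIMO slow fading channels with arbitrary channel state distribution," arXiv:2210.11932, 2022.

[3] T. M. Cover, "Broadcast channels," *IEEE Trans. Inf. Theory*, vol. 18, no. 1, 1972.

[4] S. Shamai and A. Steiner, "A broadcast approach for a single-user slowly fading MIMO channel," *IEEE Trans. Inf. Theory*, vol. 49, no. 10, 2003.

[5] M. Effros, A. Goldsmith and Y. Liang, "Capacity definitions for general channels with receiver side information," arXiv:0804.4239, 2008.

[6] A. Tajer, A. Steiner and S. Shamai, "The broadcast approach in communication networks," *Entropy*, vol. 23, no. 1, 2021.

[7] H. Weingarten, Y. Steinberg and S. Shamai, "The capacity region of the Gaussian multiple-input multiple-output broadcast channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 9, 2006.

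[8] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, vol. 60, no. 4, 2014.

[9] H. Weingarten, T. Liu, S. Shamai, Y. Steinberg and P. Viswanath, "The capacity region of the degraded multiple-input multiple-output compound broadcast channel," *IEEE Trans. Inf. Theory*, vol. 55, no. 11, 2009.

[10] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, "MIP\* = RE," arXiv:2001.04383, 2020.

[11] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Commun.*, vol. 9, 2018.

[12] H. Boche, A. Grigorescu, R. F. Schaefer and H. V. Poor, "Algorithmic computability of the capacity of Gaussian channels with colored noise," in *Proc. IEEE GLOBECOM*, 2023.

[13] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

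[14] "The uncomputability of quantum capacity," arXiv:2612.19998.

[15] H. Fu, C. A. Miller and W. Slofstra, "The membership problem for constant-sized quantum correlations is undecidable," arXiv:2101.11087, 2021.

[16] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 1, 2006.

[17] M. Payaró and D. P. Palomar, "Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 8, 2009; arXiv:0903.1945.

[18] R. Eldan, J. Lehec and Y. Shenfeld, "Stability of the logarithmic Sobolev inequality via the Föllmer process," *Ann. Inst. Henri Poincaré Probab. Stat.*, vol. 56, no. 3, 2020.

[19] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[20] K. Mastel and W. Slofstra, "Two prover perfect zero knowledge for MIP\*," arXiv:2404.00926, 2024.

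[21] M. Navascués, S. Pironio and A. Acín, "A convergent hierarchy of semidefinite programs characterizing the set of quantum correlations," *New J. Phys.*, vol. 10, 2008.
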